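# Collusion-Resistant Fingerprinting of Language Models That Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

A model owner can trace colluding hosts by inserting different fingerprints into each copy of a language model. Hosts also post-train their copies, which erases some fingerprints. We study how many fingerprints are needed to trace one of $K$ colluders among $N$ hosts when each copy retains each fingerprint independently with probability $\rho$. If the colluders know what was erased, the answer is $\Theta(K^2\rho^{-K}\ln N)$. We show that the owner can do polynomially better when they cannot tell a forgotten fingerprint from one that was never inserted. At forgetting rate $1-\rho=a\ln K/K$, the optimal number is $K^{\gamma(a)+o(1)}\ln N$, where
$$\gamma(a)=2+\frac1\pi\int_0^\pi\Big(a(1-\cos t)-\frac12\Big)_+dt .$$
For $a<1/4$, forgetting costs only a constant factor, although almost every shared fingerprint is lost by some colluder. For constant $\rho$ the optimal number is $K^{1+o(1)}\rho^{-K}\ln N$. Finally, if fingerprint responses are indistinguishable from base responses, the exponential cost disappears exactly when $\rho\ge1/2$.

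## 1 Introduction

A model fingerprint is a key–response pair trained into a language model so that its owner can recognize the model through an API. Nasery et al. [1] study three properties of fingerprints that concern us here. *Scalability* is the ability to insert many of them. *Persistence* is the fraction that survives post-training; they measure a little over 60% at 8192 fingerprints. *Collusion resistance* is the ability to name one member of a coalition of hosts who compare their copies' answers.

Their collusion guarantee assumes that a coalition must return any answer on which all its copies agree. It also takes Persistence to be perfect, and they leave the combination of fine-tuning and collusion to future work. The two attacks interact strongly. If $K$ hosts post-train separately, a fingerprint given to all of them remains unanimous with probability only $\rho^K$. This leads to our question: *how much Scalability does it take to make up for imperfect Persistence?*

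Without forgetting, $\Theta(K^2\ln N)$ fingerprints are necessary and sufficient [3]. Forgetting leaves a fraction $\rho^K$ of the forced positive answers, so the natural guess is $K^2\rho^{-K}\ln N$. This guess is too large. A coalition that sees one copy disagree does not know whether that copy forgot the fingerprint or never had it. The owner does know, and can exploit the difference.

**Contributions.**

1. We find the exact exponent of the optimal number of fingerprints throughout the range where that number is polynomial in $K$. The exponent has a phase transition at forgetting rate $\ln K/(4K)$ (Theorem 4.2).
2. For constant Persistence we find the optimal number up to a factor $K^{o(1)}$. It is smaller than the natural guess by a factor $K^{1-o(1)}$ (Theorem 4.3).
3. We show that the natural guess is correct if the coalition knows what it forgot. If it cannot even recognize which response is the fingerprint, Persistence $1/2$ is the threshold between quadratic and exponential cost (Proposition 5.1).

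The lower bounds apply to every assignment of fingerprints and every tracing algorithm. The upper bounds allow the coalition to see all queries before answering.

## 2 Related Works

**Fingerprinting codes.** The unanimity assumption of [1] is the marking assumption of Boneh and Shaw [2]. Tardos [3] proved that $\Theta(K^2\ln N)$ is the optimal length under it, which already improves the bound $O(2^KK^{K+1}\ln N)$ of [1]. We use his arcsine distribution, his cubic attack and his method of deleting one colluder. Joint decoding and its game formulation come from Amiri and Tardos [4] and Moulin [5]. Huang and Moulin [6] analyze that game for large coalitions.

**Robust codes and neural networks.** Robust codes tolerate erasures or errors on unanimous positions [7, 8, 9]. Tardos codes have been applied to neural networks in [10, 11, 12]. Of these, [10] measures marking violations caused by fine-tuning a merged model, and [12] proves guarantees when noise is added after the coalition chooses its answers. The robustness guarantees in these works allow the coalition to know the codewords it was issued. By Proposition 5.1(a), no guarantee of that kind can go below $K^2\rho^{-K}\ln N$ in our problem. We know of no earlier tight bounds for noise that acts on each copy before the coalition sees it.

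**Techniques.** Sampling a coalition from a posterior was proposed by Furon, Guyader and Cérou [13]. Our minimax test follows the Le Cam–Birgé approach to robust testing. Complex analysis is used on a related deconvolution problem in population recovery [14, 15]. Our coefficient positivity argument is a saddle-point argument of the kind used by De Angelis [16]. Our attack discards members who leak too much, an idea from differential privacy [17].

## 3 Our Fingerprinting Approach

There are $N$ hosts and $M$ fingerprints with distinct keys. A *scheme* draws a secret matrix $X\in\{0,1\}^{N\times M}$, and host $i$ *holds* fingerprint $j$ if $X_{ij}=1$. Post-training turns each $1$ into $0$ independently with probability $\eta=1-\rho$, where $0<\rho\le 1$. This gives a matrix $\tilde X$ that the owner does not see. Copy $i$ *exhibits* fingerprint $j$ if $\tilde X_{ij}=1$, and otherwise gives the base response.

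A nonempty coalition $\mathcal C$ of at most $K$ hosts is fixed in advance. The owner queries each key once. The coalition sees its own rows of $\tilde X$ and chooses answers $Y\in\{0,1\}^M$, where $1$ denotes the fingerprint response.

**Assumption 3.1 (Unanimity, after [1]).** If $\tilde X_{ij}=b$ for all $i\in\mathcal C$, then $Y_j=b$.

Using $Y$ and its secret randomness, the owner names one host. Fix $\delta\in(0,1/2]$. Let $M^*$ be the least $M$ for which some scheme names a member of $\mathcal C$ with probability at least $1-\delta$, for every coalition and strategy. Unless stated otherwise, $K\to\infty$ and $N\ge K^3$, and all estimates are uniform in $N$.

**How should fingerprints be assigned?** Each key receives a random bias $p$, and each host holds it with probability $p$. Half of the biases follow the arcsine law $\nu(dp)=dp/(\pi\sqrt{p(1-p)})$. The rest are so close to $1$ that only a few colluders lack the fingerprint. The first kind catches a coalition that often gives fingerprint responses. The second kind catches a coalition that tries to give them rarely.

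**How should hosts be accused?** We score whole groups of hosts.

**Definition 3.2 (Tracing by sampling).** Let $F>0$ be a symmetric function of $k$ rows. For a set $A$ of at most $k$ hosts, let $F_A$ be the mean of $F$ on the rows of $A$ completed by $k-|A|$ freshly drawn rows. Sample $A$ with probability proportional to $N^{-2|A|}F_A$. Name any member of $A$, or abstain if $A$ is empty.

## 4 Results on Scalability and Persistence

We begin with bounds that hold for every Persistence. All proofs are in Appendix A.

**Proposition 4.1.** Uniformly in $\rho$,
$$(\rho^{-K}-1)\ln\frac{N}{2K}\;\le\;M^*\;\le\;O(K^2\rho^{-K}\ln N).$$
The lower bound holds for all $K\ge1$ and $N\ge2K$.

For $\rho=0.6$, $K=20$ and $N=2048$, the lower bound already exceeds $10^5$. In general, $M^*/\ln N$ is polynomial in $K$ if and only if $K(1-\rho)=O(\ln K)$.

### 4.1 Persistence: How much forgetting is free?

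**Theorem 4.2.** Fix $a\ge0$. If $K(1-\rho)=(a+o(1))\ln K$ and $N\ge K^{a+5}$, then
$$M^*=K^{\gamma(a)+o(1)}\ln N .$$
If $a<1/4$, then $M^*=\Theta(K^2\ln N)$.

Evaluating the integral in the abstract gives $\gamma(a)=2$ for $a\le1/4$, and
$$\gamma(a)=2+\frac1\pi\left[\sqrt{a-\tfrac14}+\left(a-\tfrac12\right)\arccos\left(\tfrac1{2a}-1\right)\right]\qquad\text{for }a\ge\tfrac14 .$$

| $a$ | $1/4$ | $1/2$ | $1$ | $2$ | $a\to\infty$ |
|---|---|---|---|---|---|
| Natural guess | 2.25 | 2.5 | 3 | 4 | $a+2$ |
| $\gamma(a)$ | 2 | $2+\frac1{2\pi}$ | 2.609 | 3.576 | $a+\frac32+o(1)$ |

**Why one quarter?** Let $Z$ count the colluders who do not hold a fingerprint, and let $V$ count those who do not exhibit it. Then $V\approx Z+\mathrm{Poi}(\lambda)$ with $\lambda=K\eta$. The coalition would like to answer $1$ at a small rate that is nearly constant in $Z$, but it must answer $1$ when $V=0$. This leaves a ripple in its answer rate as a function of $Z$. Poisson noise can damp the ripple by a factor of at most $e^{2\lambda}$, while the owner can exploit ripples of relative size $K^{-1/2}$. These balance at $\lambda=\frac14\ln K$. Beyond that point the coalition can hide the frequencies $t$ with $e^{\lambda(1-\cos t)}>\sqrt K$, and $\gamma$ adds up their contributions.

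### 4.2 Scalability: How many fingerprints does constant Persistence need?

**Theorem 4.3.** For fixed $\rho\in(0,1)$, we have $M^*=K^{1+o(1)}\rho^{-K}\ln N$.

The extra saving comes from withholding the second kind of fingerprint only from a small random set of hosts. The ripple then points to a few colluders instead of being spread over all $K$. In the regime of Theorem 4.2 the coalition can afford to identify and ignore those few. At constant $\rho$, each ignored copy multiplies its rate of forced answers by $1/\rho$.

## 5 Security Against Stronger and Weaker Coalitions

**Threat models.** An *informed* coalition also sees its rows of $X$, for example by running the original copies next to the post-trained ones. A *blind* coalition cannot tell which of the two responses to a key is the fingerprint. Formally, it sees $\tilde X_{ij}\oplus\sigma_j$, where the $\sigma_j$ are independent fair bits known only to the owner. It may return either response or refuse, subject to unanimity. Define $M^*_{\rm inf}$ and $M^*_{\rm blind}$ accordingly.

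**Proposition 5.1.**

(a) $M^*_{\rm inf}=\Theta(K^2\rho^{-K}\ln N)$, uniformly in $\rho$.

(b) $M^*_{\rm blind}=\Theta(K^2\ln N)$, uniformly in $\rho\ge1/2$. For fixed $\rho<1/2$,
$$M^*_{\rm blind}=K^{O(1)}\,(4\rho(1-\rho))^{-K/2}\ln N.$$

Part (b) suggests a design criterion. Nasery et al. require keys to look like ordinary queries. Against colluders who post-train, it also matters that a fingerprint response cannot be picked out when placed next to the base response. At 60% Persistence, this is the difference between quadratic and exponential cost.

## 6 Conclusion

We determined the exponent of collusion-resistant fingerprinting under forgetting, both in the polynomial range and at constant Persistence. Between these regimes, our bounds leave a factor $O(K^2)$. Our tracer enumerates groups of hosts, and we do not know whether an efficient one attains the same exponents. The results assume independent forgetting and a coalition that sees responses rather than logits. How closely real post-training follows this model is an empirical question that we have not studied.

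## References

1. A. Nasery, J. Hayase, C. Brooks, P. Sheng, H. Tyagi, P. Viswanath, S. Oh. Scalable fingerprinting of large language models. NeurIPS 2025. arXiv:2502.07760.
2. D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory*, 1998.
3. G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.
4. E. Amiri, G. Tardos. High rate fingerprinting codes and the fingerprinting capacity. SODA 2009.
5. P. Moulin. Universal fingerprinting: capacity and random-coding exponents. arXiv:0801.3837.
6. Y.-W. Huang, P. Moulin. On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. arXiv:1011.1261.
7. D. Boneh, A. Kiayias, H. Montgomery. Robust fingerprinting codes: a near optimal construction. ACM DRM 2010.
8. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. arXiv:1311.3158.
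9. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. arXiv:1410.1228.
10. E. Rodríguez-Lois, F. Pérez-González. Towards traitor tracing in black-and-white-box DNN watermarking with Tardos-based codes. arXiv:2307.06695.
11. E. Rodríguez-Lois et al. BlackCATT: black-box collusion aware traitor tracing in federated learning. arXiv:2602.12138.
12. R. Karim et al. ZK-Trace: certified collusion tracing with zero-knowledge credentials for federated GNSS interference monitoring. arXiv:2609.08763.
13. T. Furon, A. Guyader, F. Cérou. Decoding fingerprints using the Markov chain Monte Carlo method. WIFS 2012.
14. A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.
15. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.
16. V. De Angelis. Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *Int. J. Math. Math. Sci.*, 2003.
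17. H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.
18. M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
19. R. Koekoek, P. Lesky, R. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

## A Proofs

### A.1 Tools for upper bounds

**Lemma A.1.** Suppose that, given the owner's secret parameters, $Y$ and the rows of $\mathcal C$, the innocent rows are independent fresh rows. Let $F$ be determined by those parameters and $Y$, with $F_\emptyset\le1$. Then Definition 3.2 names an innocent host with probability at most $2/N$.

If $|\mathcal C|\le k$, let $F^*$ be the value of $F$ on the rows of $\mathcal C$ completed by fresh rows. Then the probability that $F^*\ge N^{2k+2}$ and the tracer abstains is at most $2/N$.

*Proof.* Put $w_A=N^{-2|A|}F_A$. Under the stated conditioning, $\mathbb E F_A=F_{A\cap\mathcal C}$. Hence
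$$\mathbb E\sum_{A\not\subseteq\mathcal C}w_A\le\big((1+N^{-2})^N-1\big)\sum_{A\subseteq\mathcal C}w_A\le\frac2N\sum_{A\subseteq\mathcal C}w_A ,$$
and the last sum is fixed by the conditioning. This proves the first claim.

By Markov's inequality, $F^*\le NF_{\mathcal C}$ except with probability $1/N$. If $F_{\mathcal C}\ge N^{2k+1}$, the tracer abstains with probability at most $w_\emptyset/w_{\mathcal C}\le1/N$. ∎

In the upper bounds we pad the coalition to size $K$ with fictitious hosts, generated and post-trained like real ones. Unanimity of the padded coalition implies unanimity of the real one, so Assumption 3.1 still holds.

Each key has an i.i.d. secret label $\omega$ that specifies the law of its column. Let $Z$ be the number of non-holders in the padded coalition, and let $\tilde x\in\{0,1\}^K$ be its post-trained column. A *rule* is a map $\theta:\{0,1\}^K\to[0,1]$ with $\theta(\mathbf 0)=0$ and $\theta(\mathbf 1)=1$. Given weights $\kappa(\omega)\in(0,1]$, define
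$$f(\omega,z)=\mathbb E[\theta(\tilde x)\mid\omega,Z=z],\qquad \Delta(\theta)=\mathbb E\big[\kappa\operatorname{Var}(\sqrt f\mid\omega)\big],\qquad\Delta_*=\inf_\theta\Delta(\theta).$$

**Lemma A.2.** There is a score $\ell(\omega,z)>0$ with $\mathbb E[\ell\mid\omega]\le1$ such that every coalition strategy satisfies
$$\mathbb E\prod_{j=1}^M\ell(\omega_j,Z_j)^{-\kappa(\omega_j)Y_j}\le e^{-M\Delta_*/2}.$$

*Proof.* If $\Delta_*=0$, take $\ell=1$. Otherwise consider the convex set of scores that are bounded away from $0$ and $\infty$ and satisfy $\mathbb E[\ell\mid\omega]\le1$, with the supremum norm. Put
$$\Phi(\theta,\ell)=\mathbb E[\kappa\,\theta(\tilde x)(1-1/\ell)]=\mathbb E[\kappa f(1-1/\ell)].$$
For a given rule, the score $\ell=(\sqrt f+\epsilon)/\mathbb E[\sqrt f+\epsilon\mid\omega]$ has $\Phi\ge\Delta(\theta)-\epsilon$. The rules form a compact convex set, and $\Phi$ is continuous, affine in $\theta$ and concave in $\ell$. Sion's theorem [18] therefore gives $\sup_\ell\min_\theta\Phi=\min_\theta\sup_\ell\Phi\ge\Delta_*$. Fix $\ell$ with $\Phi(\theta,\ell)\ge\Delta_*/2$ for all $\theta$.

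For $y\in\{0,1\}$, concavity of $x\mapsto x^\kappa$ gives $\ell^{-\kappa y}\le1-\kappa y(1-1/\ell)$. Given all the columns $\tilde x_j$, the pairs $(\omega_j,Z_j)$ are independent of each other and of $Y$. So the conditional mean of the product is at most
$$\prod_j\max_y\mathbb E[1-\kappa y(1-1/\ell)\mid\tilde x_j],$$
where $y$ ranges over the answers allowed by Assumption 3.1. These factors are i.i.d. The maximizing $y$ defines a rule, so each has mean at most $1-\Delta_*/2$. ∎

Suppose that all hosts share the same bias on each key, and take $\kappa=1$. Apply Lemma A.1 to $F=\prod_j\ell(\omega_j,Z_j)^{Y_j}$, and apply Markov's inequality to $1/F^*$. This gives
$$M^*=O(K\ln N/\Delta_*).\tag{1}$$
In this case $f$ does not depend on $\omega$. If $\bar\theta(n)$ is the average of $\theta$ over columns with $n$ zeros, then
$$f(z)=\mathbb E\,\bar\theta\big(z+\mathrm{Bin}(K-z,\eta)\big),\qquad\bar\theta(0)=1,\qquad f(0)\ge\rho^K,\qquad f(K)=0.\tag{2}$$

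**Lemma A.3.** Let $Z\sim\mathrm{Bin}(K,1-p)$ under $\mathbb E_p$, and let $h$ be a real function.

(i) $(\mathbb E_ph-\mathbb E_{p'}h)^2\le\pi^2K\int\operatorname{Var}_q(h)\,\nu(dq)$ for all $p,p'\in[0,1]$.

(ii) If $p=1-\frac{z+1}{K+1}$ with $0\le z<K$, then $(h(z)-h(z+1))^2\le O(z+1)\operatorname{Var}_p(h)$.

*Proof.* We have
$$\Big|\frac d{dp}\mathbb E_ph\Big|=\frac{|\operatorname{Cov}_p(h,Z)|}{p(1-p)}\le\sqrt{\frac{K\operatorname{Var}_p(h)}{p(1-p)}}.$$
Integrating and applying Jensen's inequality gives (i).

In (ii), both $z$ and $z+1$ are modes of $Z$, and $\operatorname{Var}Z\le z+1$. By Chebyshev's inequality each mode has probability $\Omega((z+1)^{-1/2})$. Now use $\operatorname{Var}h\ge\mathbb P(Z=z)\,\mathbb P(Z=z+1)\,(h(z)-h(z+1))^2$. ∎

### A.2 Tools for lower bounds

Fix all the owner's randomness, so that the named host is a function of $Y$. Fill coalition positions $1,\dots,K$ with uniformly random distinct hosts $c_1,\dots,c_K$. It suffices to bound the owner's success probability against this random coalition.

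Suppose that, given the coalition, the answers are independent with means at most $\beta<1$. Their law is then at most $(1-\beta)^{-M}$ times $\mathrm{Bern}(\beta)^{\otimes M}$, which does not depend on the coalition. The success probability is at most $(1-\beta)^{-M}K/N$, so success with probability $1/2$ requires
$$M\ge(1/\beta-1)\ln(N/2K).\tag{3}$$

For finer bounds, let $P=\bigotimes_j\mathrm{Bern}(f_j)$ and $Q=\bigotimes_j\mathrm{Bern}(q_j)$. By Cauchy–Schwarz, every event $E$ satisfies
$$P(E)\le e^{D/2}\sqrt{Q(E)},\qquad D=\sum_j\frac{(f_j-q_j)^2}{q_j(1-q_j)}.\tag{4}$$

**Lemma A.4.** Suppose that, given the coalition, the answers are independent with means $f_j$. Suppose also that for each position $i$ there are numbers $q_j$, not depending on $c_i$, that make every term of $D$ at most $d$. Then tracing requires $M\ge\ln N/(10d)$.

*Proof.* Otherwise $D\le\frac1{10}\ln N$. Under $Q$, the probability of naming $c_i$ averages to at most $1/(N-K+1)$. By (4) and Jensen's inequality, the success probability is at most $KN^{1/20}(N-K+1)^{-1/2}=o(1)$. ∎

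Let $\mathrm{maj}(x)=3x^2-2x^3$. Suppose $W$ of $K$ bits equal $1$, and $W'$ ones remain after one bit is deleted. Put $x'=(W'+1)/(K+1)$ and $y=\min(x',1-x')$. Then $|W/K-x'|\le1/(K+1)\le y$. Hence
$$|\mathrm{maj}(W/K)-\mathrm{maj}(x')|\le12y/K,\qquad\mathrm{maj}(x')(1-\mathrm{maj}(x'))\ge y^2.\tag{5}$$
Let the coalition return the majority of three members drawn with replacement. Conditioning also on $\tilde X$ and using (5) in Lemma A.4 recovers Tardos's bound for every $\rho$:
$$M^*=\Omega(K^2\ln N).\tag{6}$$

### A.3 Proofs of Propositions 4.1 and 5.1

*Proof of Proposition 4.1.* For the lower bound, the coalition answers $1$ only when all its copies exhibit the fingerprint. Apply (3) with $\beta=\rho^K$; the case $\rho=1$ is trivial. For the upper bound, draw all biases from $\nu$. Lemma A.3(i) with $h=\sqrt f$, together with (2), gives $\Delta_*\ge\rho^K/(\pi^2K)$. Now use (1). ∎

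*Proof of Proposition 5.1(a).* Let rules depend on both the original and the post-trained column, and condition on both in Lemma A.2. We still have $f(0)\ge\rho^K$ and $f(K)=0$, so the upper bound is unchanged.

For the lower bound, let $S$ be the number of holders. If $S=K$, answer $1$ only when forced. If $0<S<K$ and some copy exhibits the fingerprint, answer $1$ with probability $\rho^K\mathrm{maj}(S/K)/(1-\eta^S)\le1$. Otherwise answer $0$. The answer has mean $\rho^K\mathrm{maj}(S/K)$. By (5), Lemma A.4 applies with $q_j=\rho^K\mathrm{maj}(x')$ and $d=144\rho^K/K^2$. ∎

*Proof of Proposition 5.1(b).* The owner records $Y_j=0$ exactly when it receives the base response. A rule now maps the coalition's view to a distribution over its allowed replies. Lemma A.2 holds with $f(z)=\mathbb P(Y_j=1\mid Z=z)$. Indeed, given the views, the triples $(\omega_j,Z_j,\sigma_j)$ are independent of each other and of the replies, and we maximize over replies instead of over $y$. Draw the biases from $\nu$, and note that $f(K)=0$.

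If $\rho\ge1/2$, then at $p=1/(2\rho)$ the view is independent of $\sigma_j$. Thus $\mathbb E_p\sqrt f\ge\mathbb E_pf\ge1/2$, and Lemma A.3(i) gives $\Delta_*\ge1/(4\pi^2K)$. The attack behind (6) is blind, so the bounds match.

If $\rho<1/2$, then $f(0)$ is at least the Bayes error for guessing $\sigma_j$ when $Z=0$. This error is
$$\beta=\mathbb P(\mathrm{Bin}(K,\rho)>K/2)+\tfrac12\mathbb P(\mathrm{Bin}(K,\rho)=K/2)=\Theta\big(K^{-1/2}(4\rho\eta)^{K/2}\big).$$
So $O(K^2\beta^{-1}\ln N)$ fingerprints suffice. Majority voting over all $K$ copies answers $1$ with probability at most $\beta$ on every key, so (3) gives the lower bound. ∎

### A.4 An analytic function for Theorem 4.2

In A.4–A.6, put
$$L=\ln K,\qquad\lambda=K\eta=(a+o(1))L,\qquad\psi(t)=\big(a(1-\cos t)-\tfrac12\big)_+,\qquad J=\gamma(a)-2 .$$
Thus $J$ is the mean of $\psi$ over the circle, and $0\le J\le a$. Both bounds use the following function.

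**Lemma A.5.** For every $\epsilon>0$ there are $r_0>1$ and a function $G$, analytic on a neighborhood of $|w|\le r_0$ and with real coefficients, such that:

(a) $G(0)=-J-\epsilon$, and $|\operatorname{Re}G(e^{it})+\psi(t)|\le3\epsilon$ for all $t$;

(b) for all large $L$, every partial sum of the Taylor coefficients $b_n$ of $e^{LG}$ is positive.

*Proof.* Let $G_0$ be analytic in the unit disc, with $G_0(0)=-J$ and real part equal to the Poisson integral of $-\psi$. Its coefficients are real because $\psi$ is even. Put $G(w)=G_0(r_1w)+\epsilon(w-1)$. Since $\psi$ is continuous, (a) holds for $r_1<1$ close enough to $1$. Fix $r_0\in(1,1/r_1)$.

The function $-\psi$ is even and nonincreasing on $[0,\pi]$. It is therefore a constant plus a nonnegative mixture of indicators of arcs centered at $t=0$. The Poisson kernel is also even and decreasing on $[0,\pi]$, so on each circle about the origin the Poisson integral of such an indicator is largest at $t=0$. Hence
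$$\operatorname{Re}G(re^{it})\le G(r)-\epsilon r(1-\cos t)\qquad(0\le r\le r_0).\tag{7}$$
Expanding at $t=0$ shows that $v(r):=(rG'(r))'\ge\epsilon$ on $[0,r_0]$.

Let $n_1=Lr_0G'(r_0)$. For $1\le n\le n_1$, choose $r\in(0,r_0]$ with $LrG'(r)=n$. Cauchy's formula gives
$$b_nr^ne^{-LG(r)}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{Lr\phi_r(t)}dt,\qquad\phi_r(t)=\frac{G(re^{it})-G(r)}r-itG'(r).$$
Uniformly in $r$, we have $\phi_r(t)=-v(r)t^2/2+O(|t|^3)$. By (7), $\operatorname{Re}\phi_r(t)\le-\epsilon(1-\cos t)$. Substituting $t=x/\sqrt{Lr}$ and using dominated convergence, the integral equals $(1+o(1))\sqrt{2\pi/(Lr\,v(r))}$ as $Lr\to\infty$, uniformly in $r$.

Since $Lr\ge n/\max_{[0,r_0]}G'$, there is an $n_0$ independent of $L$ such that $b_n>0$ for $n_0\le n\le n_1$. For $n<n_0$, the ratio $b_n/b_0$ is a polynomial in $L$ with leading term $(LG'(0))^n/n!$. It is positive for large $L$ because $G'(0)=v(0)>0$.

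Finally, (7) and Cauchy's estimate give
$$\sum_{n>n_1}|b_n|=O\big(e^{L[G(r_0)-r_0G'(r_0)\ln r_0]}\big)=o(e^{LG(1)}),$$
where the last step uses strict convexity of $x\mapsto G(e^x)$. Since $\sum_nb_n=e^{LG(1)}$, the remaining partial sums are positive too. ∎

### A.5 Proof of Theorem 4.2: the upper bound

Let $T=\lceil L^2\rceil$. With probability $1/2$, draw the bias from $\nu$. Otherwise use $1-\frac{z+1}{K+1}$ with $z$ uniform in $\{0,\dots,T-1\}$. Fix a rule, and put $\Delta=\Delta(\theta)$ and $H=2\pi^2K\Delta$. By (1), it suffices to prove that $H\ge K^{-J-o(1)}$ uniformly over rules, and that $H=\Omega(1)$ when $a<1/4$.

**The answer rate is small and flat.** Lemma A.3 gives $f(0)\le H$ and $|\sqrt{f(z)}-\sqrt{f(0)}|=O(T^2\sqrt\Delta)$ for $z\le T$. Therefore $|f(z)-f(0)|\le HK^{-1/2+o(1)}$ for $z\le T$. Also $H\ge\rho^K=K^{-a-o(1)}$, so terms smaller than every power of $K$ are negligible below.

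Extend $\bar\theta$ by zero and put $g(z)=\mathbb E\,\bar\theta(z+\mathrm{Poi}(\lambda))$. For $z,n\le T$,
$$\mathbb P(\mathrm{Bin}(K-z,\eta)=n)=(1+O(T^2/K))\,\mathbb P(\mathrm{Poi}(\lambda)=n),$$
and both laws have negligible mass above $T$. Since $0\le\bar\theta\le1$, it follows that
$$|g(z)-f(0)|\le HK^{-1/2+o(1)}\qquad(z\le T).\tag{8}$$

**Deconvolution.** Let $B(w)=\sum B_nw^n$ be analytic and bounded by $K^{O(1)}$ on a fixed disc of radius greater than $1$. Write $B(w)e^{\lambda(1-w)}=\sum d_zw^z$. Then $\sum_nB_n\bar\theta(n)=\sum_zd_zg(z)$ and $\sum_zd_z=B(1)$. By Cauchy's estimate, the coefficients of both series beyond $T$ have negligible absolute sum. So (8) gives, up to a negligible term,
$$\sum_nB_n\bar\theta(n)\le|B(1)|\,H+HK^{-1/2+o(1)}\max_{|w|=1}|B(w)e^{\lambda(1-w)}|.\tag{9}$$

If $a<1/4$, take $B=1$. The maximum is $e^{2\lambda}=K^{2a+o(1)}$, so (9) reads $1\le(1+o(1))H$, as required.

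If $a\ge1/4$, take $B(w)=(1+w+\dots+w^{\lceil\lambda\rceil})e^{LG(w)}$. On the unit circle, Lemma A.5(a) gives
$$|B(w)|\le K^{3\epsilon+o(1)},\qquad|B(w)e^{\lambda(1-w)}|\le K^{1/2+3\epsilon+o(1)}.$$
So the right side of (9) is at most $HK^{3\epsilon+o(1)}$. We split the left side as follows.

- The term $n=0$ equals $K^{-J-\epsilon}$.
- For $1\le n\le\lceil\lambda\rceil$, we have $B_n=b_0+\dots+b_n>0$ by Lemma A.5(b). These terms are nonnegative.
- For $\lceil\lambda\rceil<n\le T$, (8) gives $\bar\theta(n)\le g(n-\lfloor\lambda\rfloor)/\mathbb P(\mathrm{Poi}(\lambda)=\lfloor\lambda\rfloor)\le HK^{o(1)}$. These terms have absolute sum at most $HK^{3\epsilon+o(1)}$.
- The terms with $n>T$ are negligible.

Hence $H\ge K^{-J-4\epsilon-o(1)}$ for every $\epsilon>0$. ∎

### A.6 Proof of Theorem 4.2: the lower bound

For $a\le1/4$, use (6). Now let $a>1/4$, so that $J>0$. Fix $0<\epsilon<\min(J,1)/10$, and in this subsection put
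$$H=K^{-J+4\epsilon},\qquad T=\lfloor K^\epsilon\rfloor,\qquad M=\lfloor K^{\gamma(a)-6\epsilon}\ln N\rfloor .$$
We defeat every scheme with $M$ fingerprints. Shorter schemes can be padded with unused keys. The first step is to disguise the forced answer at $V=0$.

**Lemma A.6.** For large $K$ there is $u:\mathbb Z_{\ge0}\to\mathbb R$ with $u(0)=1$, $|u(n)|\le H/2$ for $n\ge1$, and $u(n)=0$ for $n>T$, such that
$$R(k,z):=\mathbb E\,u\big(z+\mathrm{Bin}(k-z,\eta)\big)$$
satisfies $|R(k,z)|\le H/\sqrt K$ whenever $K-2K/L\le k\le K$ and $0\le z\le k$.

*Proof.* Let $\Psi(w)=e^{L(G(0)-G(w))}$. Then $\Psi(0)=1$ and $|\Psi(e^{it})|\le K^{-J+\psi(t)+2\epsilon}$. Fix a smooth even periodic function $\chi$ with values in $[0,1]$, equal to $1$ where $\psi=0$ and to $0$ where $\psi\ge\epsilon$. For $n\ge0$ define the real numbers
$$u_0(n)=\frac1{2\pi}\int_{-\pi}^\pi(1-\chi(t))\Psi(e^{it})e^{int}dt,\qquad u_1(n)=\frac1{2\pi}\int_{-\pi}^\pi\chi(t)\Psi(e^{it})e^{int}dt .$$
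Since $\Psi$ is analytic, $u_0(n)=\mathbf 1\{n=0\}-u_1(n)$.

On the support of $\chi$ we have $|\Psi|\le K^{-J+3\epsilon}$, so $|u_1|\le K^{-J+3\epsilon}$. Integrating by parts $m$ times gives $|u_1(n)|=O_m(K^{-J+3\epsilon}(L/n)^m)$. A large fixed $m$ gives $|u_1(n)|\le K^{-J-1}$ for $n>T$.

Let $z\le T$ and $\mu=(k-z)\eta=(a+o(1))L$. Where $\chi\ne1$, we have $\psi(t)=a(1-\cos t)-\frac12$. Therefore
$$|\mathbb E\,u_0(z+\mathrm{Poi}(\mu))|\le\sup_{\chi(t)\ne1}|\Psi(e^{it})|\,e^{-\mu(1-\cos t)}\le K^{-J-1/2+2\epsilon+o(1)}.$$

Now replace $\mathrm{Poi}(\mu)$ by $\mathrm{Bin}(k-z,\eta)$. Their total variation distance is at most $K\eta^2$, so the $u_1$ term changes by at most $K^{-J-1+3\epsilon+o(1)}$. The indicator term changes by at most $|\rho^k-e^{-k\eta}|\le K^{-a-1+o(1)}$. Both changes are $o(H/\sqrt K)$, since $J\le a$. Take $u(n)=u_0(n)/u_0(0)$ for $n\le T$ and $u(n)=0$ otherwise, noting that $u_0(0)=1+o(1)$. For $z>T$ we have $R(k,z)=0$. ∎

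**The attack.** The coalition processes keys in order and keeps a set of *active* copies, initially all $K$. It declares each key an *audit* independently with probability $\xi=K/(ML^2)$.

- On an audit, it answers $1$ if every active copy exhibits the fingerprint. Otherwise it answers $0$ and expels the first active copy that does not, in a fresh uniformly random order of the positions.
- On any other key, suppose that $V$ of the $k$ active copies do not exhibit the fingerprint. It answers $1$ with probability
$$H(1-V/k)^2+(1-H)u(V).\tag{10}$$

If the number of audits exceeds $K/L$, it gives up and follows a fixed member from then on. By Markov's inequality this has probability at most $1/L$. Until then $k\ge K-K/L$. So (10) lies in $[0,1]$, equals $1$ at $V=0$, and equals $0$ at $V=k$. The attack obeys Assumption 3.1.

Index the forgetting coins by coalition position. Let $\Omega$ consist of the set of audits, their random orders, and the forgetting coins on audit keys. It is independent of $c=(c_1,\dots,c_K)$. Given $(\Omega,c)$ with at most $K/L$ audits, the active sets and audit answers are determined. The other answers are independent, with means
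$$f(k,z)=H\,\frac{\rho^2S^2+\rho\eta S}{k^2}+(1-H)R(k,z),\qquad S=k-z,\tag{11}$$
where $z$ is the number of active non-holders.

**No member is exposed too often.** Say that a key *charges* position $i$ if $i$ is an active non-holder and $z\le T+1$. This is determined before the key's own coins are drawn. By Jensen's inequality, a charge expels $i$ with conditional probability $\xi\,\mathbb E[1/V]\ge\xi/(T+1+\lambda)$. Hence the probability that $i$ is charged more than
$$\Lambda=\lceil2L(T+1+\lambda)/\xi\rceil=MK^{-1+\epsilon+o(1)}$$
times is at most $K^{-2}$. Let $\mathcal G$ be the event that there are at most $K/L$ audits and no position is charged more than $\Lambda$ times. It is determined by $(\Omega,c)$ and has probability $1-o(1)$.

**Deleting one member.** Fix $i$, and let $\tau\in\{1,\dots,M,\infty\}$ be the time of its expulsion. At key $\tau$ the answer is $0$ and nobody else is expelled. At any other audit, deleting $i$ changes neither the answer nor who is expelled. So $\tau$, $\Omega$ and the other members determine all audit answers and which other members are active.

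Run this reconstruction for each of the $M+1$ candidate values of $\tau$. On non-audit keys, use independent answers with means $q=f(k',z')+H/K^2$, where $k'$ and $z'$ are counted without $i$. This defines laws $Q_\tau$ for $Y$, none of which depends on $c_i$.

We bound $D$ in (4) on $\mathcal G$, for the true value of $\tau$. Put $x=(k'-z'+1)/K$. The term $R(k',z')$ vanishes unless $z'\le T$, and then the first term of (11) is at least $H/2$. Hence $q=\Omega(Hx^2)$, and also $q\le1/2$. Deleting $i$ changes the first term of (11) by $O(Hx/K)$. For the second term there are three cases.

- If $i$ is charged, the change is at most $2H/\sqrt K$, and $x\ge1/2$.
- If $i$ is an active holder, then $R(k,z)=\rho R(k-1,z)+\eta R(k,z+1)$. The change is at most $2\eta H/\sqrt K\le H/K$. It vanishes unless $z\le T$, in which case $x\ge1/2$.
- In all other cases there is no change.

So a charged key contributes $O(H/K)$ to $D$, and any other key contributes $O(H/K^2)$. In total,
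$$D=O(HM/K^2+H\Lambda/K)\le K^{-\epsilon+o(1)}\ln N=o(\ln N).$$
By (4) and Jensen's inequality, for each $\Omega$ with at most $K/L$ audits,
$$\mathbb P(\mathcal G,\ c_i\text{ is named}\mid\Omega)\le N^{o(1)}\,\mathbb E_c\Big(\sum_\tau Q_\tau(c_i\text{ is named})\Big)^{1/2}\le N^{o(1)}\sqrt{\frac{M+1}{N-K+1}}.$$
Since $K^2M\le K^{a+4}\ln N\le N^{1-1/(a+5)}\ln N$, the sum over $i$ is $o(1)$. The owner therefore succeeds with probability $o(1)$. Letting $\epsilon\to0$ completes the proof. ∎

### A.7 Proof of Theorem 4.3

**Lower bound.** Use the attack (10) with no audits, $u(n)=\mathbf 1\{n=0\}$ and $H=K\rho^K=o(1)$. With $S$ holders, the answer has mean
$$f=H\,\frac{\rho^2S^2+\rho\eta S}{K^2}+(1-H)\frac HK\,\mathbf 1\{S=K\}.$$
Let $S'$ count the holders other than $i$. Put $x=(S'+1)/K$ and $q=H(\rho^2S'^2+\rho\eta S'+1)/K^2$. Then $q=\Omega(Hx^2)$, $q\le 1/2$ and $|f-q|=O(Hx/K)$. Lemma A.4 with $d=O(H/K^2)$ gives $M^*=\Omega(K\rho^{-K}\ln N)$.

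**The scheme.** Fix $\epsilon\in(0,1)$, and put $s=K^\epsilon$ and $m=\lceil1/\epsilon\rceil$. Constants may depend on $\epsilon$ and $\rho$. *Mark* each host independently with probability $s/K$. Each key is of one of two kinds, with equal probability.

- A *broad* key has a bias drawn from $\nu$, shared by all hosts. It has weight $\kappa=s/K$.
- A *narrow* key is held by every unmarked host, and by each marked host with probability $1-1/s$. It has weight $\kappa=1$.

Condition on the marks. With probability $1-o(1)$, the padded coalition has $k\in[s/2,2s]$ marked members. Assume this holds.

**Bounding $\Delta_*$.** Fix a rule, put $\Delta=\Delta(\theta)$, and let $f(z)$ be its answer rate on narrow keys. Given $Z=0$, the two kinds of key have the same column law. So Lemma A.3(i), applied to broad keys, gives $f(0)=O(K^2\Delta/s)$.

On narrow keys, $Z\sim\mathrm{Bin}(k,1/s)$ takes each value in $\{0,\dots,2m\}$ with probability $\Omega(1)$. Thus $|\sqrt{f(z)}-\sqrt{f(0)}|=O(\sqrt\Delta)$ for these values, and
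$$|f(z)-f(0)|=O(K\Delta/\sqrt s)\qquad(z\le2m).\tag{12}$$

Let $\bar\theta(n)$ be the answer rate on narrow keys when $n$ marked copies do not exhibit the fingerprint. Then $f(z)=\mathbb E\,\bar\theta(z+\mathrm{Bin}(k-z,\eta))$ and $\bar\theta(0)\ge\rho^{K-k}$. Write $(n)_z$ for the falling factorial. The law of $z+\mathrm{Bin}(k-z,\eta)$ has density $(n)_z/((k)_z\eta^z)$ with respect to that of $V\sim\mathrm{Bin}(k,\eta)$. Therefore
$$\sum_{z=0}^{2m}(-1)^z\binom{2m}zf(z)=\mathbb E[\bar\theta(V)P(V)],\qquad P(n)=\sum_{z=0}^{2m}(-1)^z\binom{2m}z\frac{(n)_z}{(k)_z\eta^z}.\tag{13}$$

Here $P(n)={}_2F_1(-2m,-n;-k;1/\eta)$ is the Krawtchouk polynomial of degree $2m$, with $P(0)=1$. By the classical limit [19, §9.11], as $k\to\infty$ the polynomial $k^mP(k\eta+x\sqrt{2k\eta\rho})$ converges coefficientwise to a positive multiple of the Hermite polynomial of degree $2m$. The limit has even degree and positive leading coefficient, so $P\ge-O(k^{-m})$ on all of $\mathbb R$.

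Separating the term $V=0$ in (13), and using (12) and $k^{-m}=O(1/K)$, we obtain
$$\rho^K\le O(K\Delta/\sqrt s)+O(k^{-m})f(0)=O(K\Delta/\sqrt s).$$
Thus $\Delta_*=\Omega(\rho^K\sqrt s/K)$, uniformly in $k\in[s/2,2s]$.

**Tracing.** Take the score $\ell$ of Lemma A.2, which by symmetry depends on the marks only through $k$. Let $F_{\rm b}$ and $F_{\rm n}$ be the products of $\ell(\omega_j,Z_j)^{Y_j}$ over broad and narrow keys respectively. For a suitable $M=O(K\sqrt s\,\rho^{-K}\ln N)$, their values on the padded coalition satisfy
$$\mathbb E\big[F_{\rm b}^{-s/K}F_{\rm n}^{-1}\big]\le N^{-11s}.$$
By Markov's inequality, with probability $1-o(1)$ either $F_{\rm b}\ge N^{4K}\ge N^{2K+2}$ or $F_{\rm n}\ge N^{6s}\ge N^{2k+2}$.

For each candidate $k\in[s/2,2s]$, the owner runs Definition 3.2 twice. The first run uses $F_{\rm b}$ on $K$ rows from all hosts, restricted to broad keys. The second uses $F_{\rm n}$ on $k$ rows from the marked hosts, restricted to narrow keys. The owner returns any host named in any run.

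Lemma A.1 applies to each run, with the marks included among the secret parameters. The probability that some run names an innocent host is $O(s/N)=o(1)$. With probability $1-o(1)$, one of the two runs with the correct $k$ does not abstain. Hence $M^*=O(K^{1+\epsilon/2}\rho^{-K}\ln N)$ for every $\epsilon\in(0,1)$. ∎
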